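# A Short Proof of the Productivity Theorem for Modifier-based Inconsistency-Tolerant Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Baget et al. that orders 32 inconsistency-tolerant semantics by productivity, for existential rules and Boolean conjunctive queries. All non-inclusions come from one DL-Lite knowledge base, with one query per semantics. The theorem holds with its stated conditions on modifiers, but three arrows in the original diagrams do not meet these conditions and are false. The diagrams become exact over the knowledge bases whose closed repairs extend bijectively to the repairs of the closure.

## 1 Introduction

This paper concerns query answering over data that contradict an ontology. The usual approach evaluates queries on *repairs*, the maximal consistent subsets of the data. It comes from databases (Arenas, Bertossi, and Chomicki 1999) and has many variants for ontologies, e.g. (Lembo et al. 2010; Bienvenu 2012); see (Bienvenu and Bourgaux 2016) for a survey. Baget et al. (2016a) combine eight *modifiers* with four *inference strategies*, and their main result (Theorem 2) determines all inclusions between the resulting semantics. Rationality and complexity are studied in (Baget et al. 2016b).

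The only proof of this theorem that we know is the original one. It uses several dozen counterexamples and ends with a case check that is not written out. Our contribution is to replace all of these by one construction. We build a knowledge base on which each semantics has a query accepted by exactly the semantics above it. The modifiers become nested or disjoint intervals, and the verification has three cases. No result of the original paper is assumed.

One correction is necessary. Fact 2 of the original paper asserts a bijection between closed repairs and repairs of the closure. Such a bijection need not exist, and the three arrows deduced from it are false (Example 1). We prove the theorem for all knowledge bases with the original conditions on modifiers, which do not yield these arrows (Theorem 1). We also prove the version with these arrows for the knowledge bases that have the bijection (Proposition 3).

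The soundness argument is essentially that of Baget et al. (2016a). We also reuse three devices from their examples: implied concepts that inflate a closure, atoms that enter a repair only when the closure is taken first, and existential heads that separate universal from safe inference without changing the repairs.

## 2 Preliminaries

We use the setting of (Baget et al. 2016a). A *knowledge base* (KB) $\langle\mathcal T,\mathcal A\rangle$ consists of a finite set $\mathcal A$ of ground atoms, the *ABox*, and a satisfiable *TBox* $\mathcal T=\mathcal T_p\cup\mathcal T_n$ of positive existential rules and negative constraints. A *query* is a Boolean conjunctive query. Consistency and entailment are relative to $\mathcal T$.

A *repair* of $\mathcal A$ is an inclusion-maximal consistent subset. The *closure* $Cl(\mathcal A)$ is the set of atoms over the constants of $\mathcal A$ that follow from $\mathcal T_p\cup\mathcal A$. Closure is monotone, and it affects neither consistency nor the entailed queries.

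**Modifiers.** Three operations act on sets of ABoxes: R replaces each member by its repairs, C closes each member, and M keeps the members of largest cardinality. A modifier $X$ is one of the eight words below, applied from right to left to $\{\mathcal A\}$. The result $X(\mathcal A)$ is a nonempty set of consistent ABoxes. We distinguish three kinds:

- *raw* modifiers: R, MR;
- *post-closed* modifiers: CR, MCR, CMR, MCMR;
- *pre-closed* modifiers: RC, MRC.

The following relations between modifiers are required to hold for every KB:

- $X\subseteq Y$ if $X(\mathcal A)\subseteq Y(\mathcal A)$;
- $X\subseteq_{cl}Y$ if $Y(\mathcal A)=\{Cl(D):D\in X(\mathcal A)\}$;
- $X\subseteq_R Y$ if there is a map $f:X(\mathcal A)\to Y(\mathcal A)$ with $D\subseteq f(D)$ for all $D$;
- $X\subseteq_{bij}Y$ if this map can be chosen bijective.

We have

$$
\begin{gathered}
\mathrm{MR}\subseteq\mathrm R,\quad \mathrm{MCMR}\subseteq\mathrm{CMR}\subseteq\mathrm{CR},\quad \mathrm{MCR}\subseteq\mathrm{CR},\quad \mathrm{MRC}\subseteq\mathrm{RC},\\
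\mathrm R\subseteq_{cl}\mathrm{CR},\quad \mathrm{MR}\subseteq_{cl}\mathrm{CMR},\quad \mathrm{CR}\subseteq_R\mathrm{RC}.
\end{gathered}\tag{1}
$$

For the last relation, the closure of a repair is a consistent subset of $Cl(\mathcal A)$, so it extends to a maximal one. The others are immediate from the definitions.

**Inference strategies.** A *semantics* is a pair $\langle X,s\rangle$, where $s$ is one of the strategies $\cap<\forall<maj<\exists$. It *accepts* a query on a KB if the query is entailed, respectively, by the intersection of the members of $X(\mathcal A)$, by all members, by more than half of them, or by at least one.

## 3 A Separating Knowledge Base

We first represent modifiers and strategies by sets of integers. We then build a KB whose repairs are indexed by these integers.

### Modifiers as Intervals

Figure 1 assigns an integer interval $I_X$ to each modifier $X$. Any two of these intervals are nested or disjoint.

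```
RC [1,63]
 ├── MRC [28,30]
 └── R, CR [1,27]
      ├── MCR [10,12]
      └── MR, CMR [1,9]
           └── MCMR [1,3]
```

*Figure 1: The intervals, ordered by inclusion.*

Let $O_X$ be the set of points of $I_X$ that lie in no $I_Y\subsetneq I_X$. The possible values of $(|O_X|,|I_X|)$ are $(3,3)$, $(6,9)$, $(15,27)$ and $(33,63)$. They are chosen so that

$$|I_X|\ge 3\quad\text{and}\quad |O_X|-1>|I_X|/2.\tag{2}$$

### Inference Strategies as Test Sets

For each semantics $\langle X,s\rangle$, fix a *test set* $S\subseteq I_X$:

- if $s\in\{\cap,\forall\}$, take $I_X$;
- if $s=maj$, take $O_X$ with one point removed;
- if $s=\exists$, take a single point of $O_X$.

### The Knowledge Base and Its Queries

We use one individual $a$, a role $P_S$ for each test set $S$, and the concept names of Table 1. Each name $N$ has a *support* $\sigma(N)\subseteq[1,63]$. The names $F_j$ and $G_j$ serve only to adjust cardinalities.

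| Name | Support |
|---|---|
| $E_i$, for $1\le i\le 63$ | $\{i\}$ |
| $Q_X$, for each modifier $X$ | $I_X$ |
| $F_1,F_2,F_3$ | $I_{\mathrm{MCR}}$ |
| $G_1,\dots,G_6$ | $I_{\mathrm{MRC}}$ |
| $Z$ | $\emptyset$ |

*Table 1: Concept names and their supports.*

We identify a set of names with the ABox that asserts them of $a$. Let $H=\{Q_{\mathrm{RC}},Q_{\mathrm{MRC}},G_1,\dots,G_6\}$. The DL-Lite$_R$ knowledge base $\mathcal K^*$ has the ABox

$$\mathcal A^*=\{Z,Q_{\mathrm R},Q_{\mathrm{MR}}\}\cup\{E_i:i\in I_{\mathrm R}\}$$

and the following axioms:

- **(T1)** $N\sqsubseteq\neg N'$ whenever $\sigma(N)\cap\sigma(N')=\emptyset$;
- **(T2)** $Z\sqsubseteq N$ for every name $N$;
- **(T3)** $E_i\sqsubseteq N$ whenever $i\in\sigma(N)$ and $N\notin H$;
- **(T4)** $E_i\sqsubseteq\exists P_S$ whenever $i\in S$.

Axioms (T1) include $Z\sqsubseteq\neg Z$. Thus $Z$ belongs to no repair, but it supplies every name when the closure is taken first.

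Put $B_i=\{N:i\in\sigma(N)\}$ and

$$
D_i^Y=\begin{cases}
B_i\cap\mathcal A^*&\text{if $Y$ is raw,}\\
B_i\setminus H&\text{if $Y$ is post-closed,}\\
B_i&\text{if $Y$ is pre-closed.}
\end{cases}
$$

For $i\in I_Y$, the set $D_i^Y$ contains $E_i$, but neither $Z$ nor any other $E_j$. In particular, these sets are distinct for distinct $i\in I_Y$.

**Lemma 1.** *For every modifier $Y$, we have $Y(\mathcal A^*)=\{D_i^Y:i\in I_Y\}$.*

Finally, the query associated with a semantics $\langle X,s\rangle$ with test set $S$ is

$$
q_{X,s}=\begin{cases}
Q_X(a)&\text{if } s=\cap,\\
\exists y\,(Q_X(a)\wedge P_S(a,y))&\text{otherwise.}
\end{cases}
$$

## 4 Ordering the Semantics by Productivity

**Definition 1.** We write $\langle X,s\rangle\sqsubseteq\langle Y,t\rangle$ if, on every KB, each query accepted by $\langle X,s\rangle$ is accepted by $\langle Y,t\rangle$.

Table 2 lists the conditions of Propositions 1–4 of (Baget et al. 2016a).

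| Strategy $s$ | Condition on $X$ and $Y$ |
|---|---|
| $\cap$ | $Y\subseteq X$ or $X\subseteq_{bij}Y$ |
| $\forall$ | $Y\subseteq X$ or $X\subseteq_{bij}Y$ or $Y\subseteq_{cl}X$ |
| $maj$ | $X\subseteq_{bij}Y$ or $Y\subseteq_{cl}X$ |
| $\exists$ | $X\subseteq_RY$ or $Y\subseteq_{cl}X$ |

*Table 2: Basic inclusions from $\langle X,s\rangle$ to $\langle Y,s\rangle$.*

**Definition 2.** Let $\preceq$ be the smallest transitive relation that contains the basic inclusions of Table 2 and satisfies $\langle X,s\rangle\preceq\langle X,t\rangle$ whenever $s\le t$.

**Proposition 1 (Soundness).** *If $\langle X,s\rangle\preceq\langle Y,t\rangle$, then $\langle X,s\rangle\sqsubseteq\langle Y,t\rangle$.*

For the converse, we record what is obtained by moving along the tree of Figure 1. Call a pair $(X,Y)$ *admissible* unless $X$ is pre-closed and $Y$ is not.

**Lemma 2.** *Let $(X,Y)$ be admissible.*

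1. *If $I_X\subseteq I_Y$, then $\langle X,\exists\rangle\preceq\langle Y,\exists\rangle$.*
2. *If $I_X=I_Y$, then $\langle X,maj\rangle\preceq\langle Y,maj\rangle$.*
3. *If $I_X\supseteq I_Y$, then $\langle X,\forall\rangle\preceq\langle Y,\forall\rangle$. If moreover $X$ is raw or $Y$ is not raw, then $\langle X,\cap\rangle\preceq\langle Y,\cap\rangle$.*

**Proposition 2 (Separation).** *On $\mathcal K^*$, each semantics $\langle X,s\rangle$ accepts $q_{X,s}$, and every $\langle Y,t\rangle$ that accepts $q_{X,s}$ satisfies $\langle X,s\rangle\preceq\langle Y,t\rangle$.*

Together, the two propositions give the productivity theorem.

**Theorem 1 (Productivity of semantics).** *The relations $\sqsubseteq$ and $\preceq$ coincide. Every non-inclusion is witnessed on the single DL-Lite$_R$ knowledge base $\mathcal K^*$.*

*Proof.* Proposition 1 gives one direction. If $\langle X,s\rangle\not\preceq\langle Y,t\rangle$, then by Proposition 2 the first semantics accepts $q_{X,s}$ on $\mathcal K^*$ and the second does not. ∎

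No generator of $\preceq$ lowers the strategy, so there is no inclusion when $s>t$.

The proof of Proposition 2 uses only the basic inclusions that come from (1). These therefore generate $\sqsubseteq$, together with the order on strategies. They give the arrows of Figures 4–7 of (Baget et al. 2016a), except for

$$\langle\mathrm{CR},s\rangle\longrightarrow\langle\mathrm{RC},s\rangle,\qquad s\in\{\cap,\forall,maj\}.\tag{3}$$

These three arrows rest on the claim $\mathrm{CR}\subseteq_{bij}\mathrm{RC}$ in Fact 2 of that paper. A small KB refutes both the claim and the arrows.

**Example 1.** Let $\mathcal A=\{p(a),r(a),u(a)\}$, with the axioms

$$p(x)\wedge r(x)\to\bot,\qquad p(x)\wedge r(x)\to v(x),\qquad u(x)\wedge v(x)\to\bot.$$

The repairs are $\{p(a),u(a)\}$ and $\{r(a),u(a)\}$, and both are closed. The closure of $\mathcal A$ adds $v(a)$. It has four repairs, each containing one of $p(a),r(a)$ and one of $u(a),v(a)$. So $u(a)$ is accepted by $\langle\mathrm{CR},\cap\rangle$ but not by $\langle\mathrm{RC},maj\rangle$, and all three arrows (3) fail.

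This example concerns RC as defined above. It does not address the CAR semantics as defined by Lembo et al. (2010), whose closure contains only consequences of consistent subsets of the ABox.

The last lemma of the original proof also fails. It claims that $\langle X,s\rangle\sqsubseteq\langle Y,t\rangle$ with $s<t$ implies $\langle X,t\rangle\sqsubseteq\langle Y,t\rangle$. However, $\langle\mathrm R,\forall\rangle\sqsubseteq\langle\mathrm{MR},\exists\rangle$, while $q_{\mathrm R,\exists}$ shows that $\langle\mathrm R,\exists\rangle\not\sqsubseteq\langle\mathrm{MR},\exists\rangle$. Our proof needs no such step.

Lastly, the same construction recovers the original diagrams when the bijection is taken as a hypothesis. Call a KB *matched* if there is a bijection $f:\mathrm{CR}(\mathcal A)\to\mathrm{RC}(\mathcal A)$ with $D\subseteq f(D)$ for all $D$.

**Proposition 3.** *If Definition 1 is restricted to matched KBs, the productivity relation is the smallest transitive relation containing $\preceq$ and the arrows (3).*

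## 5 Conclusion

The productivity order follows from elementary monotonicity properties and one knowledge base. The construction works because the modifiers, up to closure, form a tree, and each node can be given a majority of the repairs in its subtree. It uses an unsatisfiable concept and non-ground queries, both of which the framework allows. We have not classified the semantics when either is forbidden.

## Appendix

### Section 3: A Separating Knowledge Base

**Proof of Lemma 1.**

*Closures.* Let $D$ be a set of names. If $Z\in D$, let $D^+$ be the set of all names. Otherwise, let $D^+$ be the union of $D$ and the sets $B_i\setminus H$ with $E_i\in D$. All names in $D^+$ follow from $D$ by (T2) and (T3).

Consider the interpretation on $\{a,b\}$ in which $a$ satisfies exactly the names in $D^+$ and $b$ satisfies none. Let $P_S$ be $\{(a,b)\}$ if $E_i\in D^+$ for some $i\in S$, and empty otherwise. This is a model of $D$ and (T2)–(T4), so $Cl(D)=D^+$.

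*Consistency.* If $D\subseteq B_i$, then $D^+\subseteq B_i$, and this model also satisfies (T1). Hence such a $D$ is consistent, and

$$
\begin{aligned}
D\text{ entails }N(a)&\iff N\in D^+,\\
D\text{ entails }\exists y\,P_S(a,y)&\iff E_i\in D\text{ and }i\in S.
\end{aligned}\tag{4}
$$

Conversely, by (T1), the supports of the names in a consistent set are nonempty and meet pairwise. Since any two supports are nested or disjoint, they form a chain and so have a common point. The consistent sets of names are therefore exactly the subsets of the sets $B_i$.

*Repairs.* The closure of $\mathcal A^*$ consists of all names, and the $B_i$ are pairwise incomparable because of the names $E_i$. This proves the lemma for RC. Likewise, the sets $B_i\cap\mathcal A^*$ are pairwise incomparable for $i\in I_{\mathrm R}$ and empty for the other $i$. This proves it for R.

For $i\in I_{\mathrm R}$, closure turns $B_i\cap\mathcal A^*$ into $B_i\setminus H$. It remains to check the selections, for which we count names.

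| $i$ | 1–3 | 4–9 | 10–12 | 13–27 | 28–30 | 31–63 |
|---|---|---|---|---|---|---|
| size of $B_i\cap\mathcal A^*$ | 3 | 3 | 2 | 2 | 0 | 0 |
| size of $B_i\setminus H$ | 6 | 5 | 7 | 3 | 1 | 1 |
| size of $B_i$ | 7 | 6 | 8 | 4 | 9 | 2 |

Thus M selects $[1,9]$ from R, $[1,3]$ from CMR, $[10,12]$ from CR, and $[28,30]$ from RC, as required. ∎

### Section 4: Ordering the Semantics by Productivity

**Proof of Proposition 1.** Since $\sqsubseteq$ is transitive, it suffices to check the generators. Raising the strategy preserves acceptance, because $X(\mathcal A)$ is nonempty and each member contains the intersection. Now consider Table 2.

- If $Y\subseteq X$, passing from $X$ to $Y$ discards members. This preserves acceptance under $\cap$ and $\forall$.
- If $X\subseteq_RY$ via $f$, then $f(D)$ entails every query that $D$ entails. This handles $\exists$. If $f$ is bijective, neither the intersection nor the proportion of members entailing a query can decrease. This handles the other strategies.
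- If $Y\subseteq_{cl}X$, then $Cl$ maps $Y(\mathcal A)$ onto $X(\mathcal A)$ without changing the entailed queries. We show that it is injective, so that the proportion of members entailing a query is unchanged. Two distinct repairs of an ABox have an inconsistent union, and C and M preserve this property. Hence two distinct members of $Y(\mathcal A)$ cannot have the same closure, which would be a consistent set containing both. ∎

The last argument also shows that $\subseteq_{cl}$ implies $\subseteq_{bij}$.

**Proof of Lemma 2.** By (1) and Table 2, we have $\langle\mathrm R,s\rangle\preceq\langle\mathrm{CR},s\rangle$ and $\langle\mathrm{MR},s\rangle\preceq\langle\mathrm{CMR},s\rangle$ for all $s$. The reverse relations hold for $s\ne\cap$.

If $Y$ is raw in the claim about $\cap$, then so is $X$. In that case $I_Y\subseteq I_X$ gives $Y\subseteq X$, and the claim follows. In all other cases, we may replace R by CR and MR by CMR.

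The six remaining modifiers have distinct intervals, which gives item 2. By (1), each child $U$ and its parent $V$ in Figure 1 satisfy $U\subseteq_RV$, so moving up the tree gives item 1. They also satisfy $U\subseteq V$, except on the edge between CR and RC. Admissibility prevents a downward path from $X$ to $Y$ from using that edge, so moving down gives item 3. ∎

**Proof of Proposition 2.** Let $S$ be the test set of $\langle X,s\rangle$ and let $q=q_{X,s}$. By Lemma 1, the members of $Y(\mathcal A^*)$ are the sets $D_i^Y$ with $i\in I_Y$.

The closure of such a member is $B_i$ if $Y$ is pre-closed, and $B_i\setminus H$ otherwise. Also, $Q_X\in H$ exactly when $X$ is pre-closed. Since $S\subseteq I_X$, with equality for $s=\cap$, (4) gives

$$D_i^Y\text{ entails }q\iff i\in S\text{ and }(X,Y)\text{ is admissible}.\tag{5}$$

The intersection $J_Y$ of these members contains neither $Z$ nor any $E_i$, because $|I_Y|\ge3$. Hence $J_Y^+=J_Y$, and (4) gives

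$$J_Y\text{ entails }q\iff s=\cap\text{ and }Q_X\in J_Y.\tag{6}$$

The semantics $\langle X,s\rangle$ accepts $q$. For $s\neq\cap$, this follows from (5) and (2). For $s=\cap$, it holds because $Q_X\in D_i^X$ for every $i\in I_X$.

Now suppose that $\langle Y,t\rangle$ accepts $q$. Then some member of $Y(\mathcal A^*)$ entails $q$. By (5), the pair $(X,Y)$ is admissible and $I_Y$ meets $S$. In particular, $I_X$ and $I_Y$ are nested.

*Case 1: $I_X\subsetneq I_Y$.* Then $S$ avoids $O_Y$, so it contains less than half of $I_Y$ by (2). This forces $t=\exists$. Lemma 2(1) gives $\langle X,s\rangle\preceq\langle X,\exists\rangle\preceq\langle Y,t\rangle$.

*Case 2: $I_Y\subseteq I_X$ and $s\in\{maj,\exists\}$.* Since $I_Y$ meets $S\subseteq O_X$, we have $I_Y=I_X$. The set $S$ is a proper subset of $I_Y$, and it contains less than half of $I_Y$ when $s=\exists$. Hence $t\ge s$. Items 1 and 2 of Lemma 2 give $\langle X,s\rangle\preceq\langle Y,s\rangle\preceq\langle Y,t\rangle$.

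*Case 3: $I_Y\subseteq I_X$ and $s\in\{\cap,\forall\}$.* If $t\ge\forall$, Lemma 2(3) gives

$$\langle X,s\rangle\preceq\langle X,\forall\rangle\preceq\langle Y,\forall\rangle\preceq\langle Y,t\rangle.$$

If $t=\cap$, then (6) gives $s=\cap$ and $Q_X\in J_Y$. When $Y$ is raw, $J_Y\subseteq\mathcal A^*$, so $X$ is raw too. Lemma 2(3) therefore gives $\langle X,\cap\rangle\preceq\langle Y,\cap\rangle$. ∎

**Proof of Proposition 3.** The arrows (3) are sound on matched KBs, by the argument for bijections in Proposition 1.

For the converse, add these arrows to the generators of $\preceq$. Repeat the construction of Section 3 with $I_{\mathrm R}=I_{\mathrm{CR}}=[1,63]$, keeping the other intervals. The intervals remain nested or disjoint. The set $O_{\mathrm R}=O_{\mathrm{CR}}=O_{\mathrm{RC}}$ now has 48 points, so (2) still holds.

In the proof of Lemma 1, only the last two columns of the table change. They become $(2,3,11)$ and $(2,3,4)$, and the four selections stay the same. So Lemma 1 holds, and the map $B_i\setminus H\mapsto B_i$ shows that the new KB is matched.

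The only new containments between intervals are those of $I_{\mathrm{RC}}$ and $I_{\mathrm{MRC}}$ in $I_{\mathrm R}=I_{\mathrm{CR}}$. By admissibility, the new instances of Lemma 2 lie in items 2 and 3, with $X\in\{\mathrm R,\mathrm{CR}\}$ and $Y$ pre-closed. They follow from $\langle\mathrm R,s\rangle\preceq\langle\mathrm{CR},s\rangle$, the arrows (3), and $\mathrm{MRC}\subseteq\mathrm{RC}$. The proofs of Proposition 2 and Theorem 1 now apply unchanged. ∎
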